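# An ε-Approximation Scheme for Minimum Variance Combinatorial Problems with $O(n/(p\sqrt{\epsilon}))$ Oracle Calls, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Foreword

Each of $n$ elements has a cost, and we seek a feasible subset whose costs have the smallest variance. We assume that the corresponding minimum-cost problem can be solved, and we let $p$ be the least size of a feasible subset. This paper gives a deterministic scheme that attains relative error $\epsilon\le1$ by solving $O(n/(p\sqrt\epsilon))$ minimum-cost problems. For costs in a fixed dimension $d$ the number is $O((n/p)\epsilon^{-d/2})$. If the solver is a black box, this number is optimal up to a constant factor, even for randomized algorithms, provided that $n\ge2p$ and that $\epsilon$ lies between $2^{-p/(200d^2)}$ and a small constant depending on $d$. For certain explicitly given families, whose minimum-cost problem is a minimum cut problem, exact optimization is NP-hard. For these families the exponent $d/2$ cannot be lowered unless the Strong Exponential Time Hypothesis fails.

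## 1. Introduction

Katoh [9] studied the following counterpart of the balanced optimization problem of Martello et al. [15]. Let $E=\{1,\dots,n\}$, let $F$ be a nonempty family of nonempty *feasible subsets* of $E$, and let each $j\in E$ have a cost $c_j$. In [9] the costs are integers. We allow $c_j\in\mathbb Z^d$ for a fixed $d\ge1$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$. With the Euclidean norm, put

$$\mu(S)=\frac1{|S|}\sum_{j\in S}c_j,\qquad var(S)=\frac1{|S|}\sum_{j\in S}\|c_j-\mu(S)\|^2 .\tag{1}$$

The *minimum variance problem* is

$$P:\ \underset{S\in F}{\text{minimize}}\ var(S).\tag{2}$$

Let $v^*$ be its optimal value, and let $p=\min\{|S|:S\in F\}$. A set $S\in F$ is an *$\epsilon$-approximate solution* if $var(S)\le(1+\epsilon)v^*$. We take $0<\epsilon\le1$ throughout. Three assumptions are made in [9].

**(A1)** Every feasible subset has exactly $p$ elements.

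**(A2)** $F$ has a description of length polynomial in $n$, from which one can decide in polynomial time whether a given $E'\subseteq E$ contains a feasible subset.

**(A3)** For any $E'\subseteq E$ and any real numbers $c'_j$, the problem

$$\text{minimize}\Big\{\sum_{j\in S}c'_j\ \Big|\ S\in F,\ S\subseteq E'\Big\}\tag{3}$$

can be solved, or found infeasible, in polynomial time $\tau(n)$.

We refer to one solution of (3) as an *oracle call*.

The main theorem of [9], Theorem 6.1 there, gives a fully polynomial time approximation scheme (FPAS) for $d=1$ under (A1)–(A3). Its stated running time contains the term $p^3n\,\tau(n)/\epsilon$, and the estimate in its proof has $p^4$ in place of $p^3$. The paper ends by asking whether $P$ is NP-complete under these assumptions. (A journal version is [10]. Our quotations are from [9].)

The aim of this paper is to find the true cost of such a scheme. We prove three results.

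1. Under (A3) alone, an $\epsilon$-approximate solution can be found deterministically with $O((n/p)\epsilon^{-d/2})$ oracle calls (Theorem 4.1). For $d=1$ the running time is $O\big(\frac{n}{p\sqrt\epsilon}(\tau(n)+n)\big)$.
2. Let $\epsilon<(544d^2)^{-2}$, $p\ge200d^2\log_2(1/\epsilon)$ and $n\ge2p$. Every randomized algorithm that sees $F$ only through the oracle needs $\Omega((n/p)\epsilon^{-d/2})$ calls, even under (A1) (Theorem 6.1).
3. For an explicit class of families satisfying (A1)–(A3), the decision version of $P$ is NP-complete. Under the Strong Exponential Time Hypothesis, no deterministic scheme for this class runs in time $\epsilon^{-(1-\delta)d/2}$ times a polynomial in the input length, for any fixed $\delta>0$ (Theorem 7.1).

The first result removes (A1) and divides the stated oracle term of [9] by $p^4/\sqrt\epsilon$. For perfect matchings of $K_{N,N}$, for example, $O(N/\sqrt\epsilon)$ assignment problems replace $O(N^5/\epsilon)$. The second shows that, in its range of parameters, no scheme for general $F$ based on the oracle can improve on this. The third answers the question of [9].

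Our scheme keeps the parametric approach of Katoh and Ibaraki [11] and of [9], with a second parameter as in Dinkelbach [3]. The general schemes for low-rank objectives [5, 18] are designed for nonnegative monotone functions of linear forms, whereas the variance is a difference of two terms that may nearly cancel. When $F$ consists of all $p$-subsets, Kel'manov and Romanchenko [13] search a grid around every input point; see [21] for recent exact methods for that case. For a related clustering problem, Kel'manov, Motkova and Shenmaier [12] use grids of order $\epsilon^{-d/2}$ points. We therefore claim neither the grid nor the rate $\epsilon^{-d/2}$ by itself as new. Under (A1) that method leads to $O(n\epsilon^{-d/2})$ calls. We save a further factor $p$, dispense with (A1), and prove the lower bounds. Two standard tools are used: greedy selection of disjoint balls (compare [17]) and bisection with approximate tests (compare [6]).

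Lee, Onn and Weismantel [14] proved exponential oracle lower bounds, for arbitrary nonlinear objectives, by hiding one feasible point. We use this idea together with a midpoint condition like that of the hiding sets of Kaibel and Weltge [8]. The difficulty here is to hide as many points as the upper bound allows while the objective remains a variance. Our hardness proof uses geometrically growing weights to cancel a square, as Pardalos and Vavasis [19] and Matsui [16] do for continuous problems. It is also related to Carstensen's parametric cut problem with exponentially many breakpoints [2].

Section 2 relates $P$ to a parametric problem, and Section 3 locates the optimal mean. Section 4 presents and analyzes the FPAS. Section 5 gives a construction shared by the two lower bounds, which are proved in Sections 6 and 7.

## 2. Relationship between $P$ and $P(z,t)$

Fix an optimal solution $S^*$ of $P$ and write $\mu^*=\mu(S^*)$. Expanding the square gives, for every $z\in\mathbb R^d$,

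$$\frac1{|S|}\sum_{j\in S}\|c_j-z\|^2=var(S)+\|z-\mu(S)\|^2 .\tag{4}$$

For $z\in\mathbb R^d$ and $t\ge0$ consider

$$P(z,t):\ \underset{S\in F}{\text{minimize}}\ \sum_{j\in S}\big(\|c_j-z\|^2-t\big).\tag{5}$$

This takes one oracle call. Under (A1) and for $d=1$, it is equivalent to the problem $P(\lambda)$ of [9] with $\lambda=2z$. We say that $P(z,t)$ *succeeds* if its optimal value is at most $0$, and that it *fails* otherwise.

**Lemma 2.1** Let $S$ be optimal to $P(z,t)$.

(i) If $P(z,t)$ succeeds, then $var(S)\le t$.

(ii) If $P(z,t)$ fails, then $v^*+\|z-\mu^*\|^2>t$.

(iii) If $t=0$, then $var(S)\le(n/p)(v^*+\|z-\mu^*\|^2)$.

**Proof.** By (4), the objective value of any set $S'$ in (5) is $|S'|\,(var(S')+\|z-\mu(S')\|^2-t)$. Taking $S'=S$ gives (i), and taking $S'=S^*$ gives (ii). For (iii), compare the two values and use $|S|\ge p$ and $|S^*|\le n$. □

## 3. Basic Properties for Locating the Optimal Mean

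At least half of the costs in a set lie close to its mean. For this reason $O(n/p)$ points suffice to locate the mean of every feasible subset, with an error proportional to its standard deviation.

**Lemma 3.1** There is a set $A\subseteq\{c_1,\dots,c_n\}$ with $|A|\le2n/p$ such that every $S\subseteq E$ with $|S|\ge p$ satisfies

$$\min_{a\in A}\|a-\mu(S)\|\le6\sqrt{var(S)} .\tag{6}$$

It can be computed in $O(n^2/p)$ time if $d=1$, and in $O(n^2)$ time otherwise.

**Proof.** Put $q=\lceil p/2\rceil$ and $\sigma=\sqrt{var(S)}$. By Markov's inequality, at least $q$ elements of $S$ have costs within $\sqrt2\sigma$ of $\mu(S)$. Also, some $j_0\in S$ has $\|c_{j_0}-\mu(S)\|\le\sigma$.

For $d=1$, let $A$ consist of the costs of ranks $q,2q,3q,\dots$ in $E$. Each is found by linear-time selection [1]. The elements with costs within $\sqrt2\sigma$ of $\mu(S)$ occupy at least $q$ consecutive ranks. One of these ranks is a multiple of $q$, which proves (6).

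For general $d$, let $B_j$ consist of $q$ elements whose costs are nearest to $c_j$, and let $\rho_j=\max_{i\in B_j}\|c_i-c_j\|$. Scan $E$ in nondecreasing order of $\rho_j$. Select $j$ if $B_j$ is disjoint from $B_i$ for all previously selected $i$. Let $A$ be the set of costs of the selected elements. Then $|A|\le n/q$, and the computation takes $O(n^2)$ time using squared distances.

We have $\rho_{j_0}\le(1+\sqrt2)\sigma$. Whether or not $j_0$ is selected, some selected $i$ has $\rho_i\le\rho_{j_0}$ and $B_i\cap B_{j_0}\ne\emptyset$. Hence

$$\|c_i-\mu(S)\|\le2\rho_{j_0}+\sigma\le(3+2\sqrt2)\sigma\le6\sigma .\qquad\square$$

In what follows, $a^*\in A$ denotes a point with $\|a^*-\mu^*\|\le6\sqrt{v^*}$. Thus

$$v^*+\|a^*-\mu^*\|^2\le37v^* .\tag{7}$$

For $s>0$ and a positive integer $m$, define

$$Z(s,m)=\Big\{a+\frac sm\,g\ \Big|\ a\in A,\ g\in\{-6m,\dots,6m\}^d\Big\}.\tag{8}$$

**Lemma 3.2** If $s^2\ge v^*$, then some $z\in Z(s,m)$ satisfies $\|z-\mu^*\|^2\le ds^2/(4m^2)$.

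**Proof.** Every coordinate of $(m/s)(\mu^*-a^*)$ lies in $[-6m,6m]$. Round each coordinate to a nearest integer to obtain $g$. □

## 4. The Description of the FPAS for $P$

The scheme first finds $v^*$ within a constant factor, using only the points of $A$. It then shrinks an interval containing $v^*$. Each grid is only as fine as the current interval requires, so the numbers of calls form a geometric series.

**Procedure MINVAR**

**Input:** The costs $c_j$, an oracle for (3), and a rational $\epsilon\in(0,1]$.

**Output:** An $\epsilon$-approximate solution of $P$.

**Step 1.** Find $p$ by solving (3) with $E'=E$ and unit costs. Compute the set $A$ of Lemma 3.1.

**Step 2.** Solve $P(a,0)$ for all $a\in A$, and let $T$ be a solution of least variance among those obtained. If $var(T)=0$, output $T$ and halt.

**Step 3.** For each $a\in A$ in turn, solve $P(a,var(T)/2)$ repeatedly until it fails. After each success, replace $T$ by the solution obtained.

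**Step 4.** Compute a rational $s>0$ with $var(T)\le s^2<4\,var(T)$. Set $L=0$ and $\Delta=s^2$.

**Step 5.** While $\Delta>\epsilon s^2/296$, do the following.

(i) Let $m$ be the least positive integer with $ds^2/m^2\le\Delta$. Solve $P(z,L+\Delta/2)$ for all $z\in Z(s,m)$.

(ii) If one of these problems succeeds, replace $T$ by its solution. Otherwise increase $L$ by $\Delta/4$.

(iii) Replace $\Delta$ by $3\Delta/4$.

**Step 6.** Output $T$. □

**Theorem 4.1** Assume (A3). Procedure MINVAR outputs an $\epsilon$-approximate solution of $P$ after $O((n/p)\epsilon^{-d/2})$ oracle calls. Counting arithmetic operations and comparisons at unit cost, its running time is

$$O\Big(\frac{n}{p\sqrt\epsilon}\,(\tau(n)+n)\Big)\ \text{ if }d=1,\qquad O\Big(\frac{n}{p\,\epsilon^{d/2}}\,(\tau(n)+n)+n^2\Big)\ \text{ if }d\ge2 .$$

All numbers used have length polynomial in the length of the input.

**Proof.** By Lemma 2.1 (iii) and (7), Step 2 ends with

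$$var(T)\le37(n/p)\,v^* .\tag{9}$$

In particular, the procedure halts there with an optimal solution if $v^*=0$. Assume from now on that $v^*>0$.

By Lemma 2.1 (i), every success in Step 3 at least halves $var(T)$. When the problem for $a^*$ fails, Lemma 2.1 (ii) and (7) give $var(T)<74v^*$, and $var(T)$ does not increase in the rest of Step 3. Hence Step 4 yields

$$v^*\le s^2<296\,v^* .\tag{10}$$

We claim that each iteration of Step 5 preserves the inequalities

$$L\le v^*\le var(T)\le L+\Delta ,\tag{11}$$

which hold after Step 4. If some problem succeeds, the new $T$ has $var(T)\le L+\Delta/2$, so (11) holds with $3\Delta/4$ in place of $\Delta$. Suppose that all problems fail. Lemma 3.2 provides $z\in Z(s,m)$ with $\|z-\mu^*\|^2\le\Delta/4$, and Lemma 2.1 (ii) gives $v^*>L+\Delta/4$. The new $L$ is therefore a lower bound on $v^*$, and $L+\Delta$ is unchanged. This proves the claim. At termination, (10) and (11) give

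$$var(T)-v^*\le\Delta\le\epsilon s^2/296<\epsilon v^* .$$

We next count the calls. Steps 1 and 2 make $1+|A|$ calls. Step 3 has $|A|$ failures and, by (9), at most $\log_2(37n/p)$ successes. Iteration $i=0,1,\dots$ of Step 5 is executed only if $(4/3)^i<296/\epsilon$, and it uses $m=\lceil\sqrt{d(4/3)^i}\,\rceil$. It makes at most

$$|A|(12m+1)^d=O\big((n/p)(4/3)^{id/2}\big)$$

calls. The sum over $i$ is $O((n/p)\epsilon^{-d/2})$.

Preparing a call and evaluating its answer take $O(n)$ operations. For Step 4, start from $s=\max_{j\in T}\|c_j-\mu(T)\|_1$, which satisfies $var(T)\le s^2\le dn\cdot var(T)$. Halve $s$ as long as $(s/2)^2\ge var(T)$; this happens $O(\log n)$ times. The integer $m$ is found by counting upward. Adding the time in Lemma 3.1 gives the stated bounds.

Finally, $var(T)$ and $s$ are computed directly from the costs of a subset of $E$. The numbers $L/s^2$ and $\Delta/s^2$ have $O(1+\log(1/\epsilon))$ bits. The assertion on lengths follows. □

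## 5. Instances with a Prescribed Variance

Let $I$ be a nonempty finite set, and give each $i\in I$ a *weight* $(\alpha_i,\beta_i)\in\mathbb Z^d\times\mathbb Z$. Let $W$ be a positive integer with

$$\sum_{i\in I}\|\alpha_i\|_1\le W/2,\qquad\sum_{i\in I}|\beta_i|\le W^2/2 .\tag{12}$$

For $x\in\{0,1\}^I$ define the integer

$$\Phi(x)=\sum_{i\in I}\beta_ix_i-\Big\|\sum_{i\in I}\alpha_ix_i\Big\|^2 .\tag{13}$$

The next lemma turns $\Phi$ into a variance. The bound on that variance does not depend on $|I|$, which is needed for a tight result in Section 6. We write $e_1,\dots,e_d$ for the unit vectors.

**Lemma 5.1** Let $p\ge4|I|$. In time polynomial in $p$ and the length of the data, one can construct a number $V$ and disjoint sets $E_*$ and $E_i^0,E_i^1$ $(i\in I)$ with the following properties. The sets have at most $2p$ elements in all, and $|E_i^0|=|E_i^1|>0$. Their elements have rational costs of norm at most $4W$. For every $x\in\{0,1\}^I$, the set

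$$S(x)=E_*\cup\bigcup_{i\in I}E_i^{x_i}\tag{14}$$

has $p$ elements and satisfies

$$var(S(x))=V+\Phi(x)\le16W^2 .\tag{15}$$

**Proof.** Put $\omega_i=\|\alpha_i\|_1/W+|\beta_i|/W^2$, so that $\sum_i\omega_i\le1$. Define

$$m_i=\Big\lfloor\frac{p\omega_i}4\Big\rfloor+1,\qquad a_i=\frac{p\alpha_i}{2m_i},\qquad b_i=\frac{p\beta_i/m_i-2\|a_i\|^2}{8W}.$$

Let $E_i^0$ contain $m_i$ elements of each of the two costs $\pm(W-b_i)e_1$. Let $E_i^1$ contain $m_i$ elements of each of the two costs $a_i\pm(W+b_i)e_1$. Since $\sum_i2m_i\le p/2+2|I|\le p$, we may let $E_*$ consist of $p-\sum_i2m_i$ elements of cost $0$. Then $|S(x)|=p$, and there are at most $2p$ elements.

From $m_i>p\omega_i/4$ we obtain $\|a_i\|\le2W$ and $|p\beta_i/m_i|\le4W^2$. Thus $-3W/2\le b_i\le W/2$, and every cost has norm at most $4W$. In particular, $var(S(x))\le16W^2$.

The costs in $S(0)$ sum to $0$. Replacing $E_i^0$ by $E_i^1$ adds $2m_ia_i=p\alpha_i$ to the sum of the costs. It adds

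$$m_i\big(2\|a_i\|^2+2(W+b_i)^2-2(W-b_i)^2\big)=m_i\big(2\|a_i\|^2+8Wb_i\big)=p\beta_i$$

to the sum of their squared norms. Now (15) follows from (4) with $z=0$, taking $V=var(S(0))$. □

Multiplying all costs by a common denominator makes them integral. This keeps their length polynomial and changes no relative error. We therefore work with rational costs below.

## 6. A Lower Bound on the Number of Oracle Calls

In this section the algorithm knows $E$, $p$ and the costs, but learns about $F$ only through oracle calls. It may choose $E'$ and $c'$ adaptively and may compute without limit. It must be correct however the oracle breaks ties. The feasibility test in (A2) is a special case of a call.

We construct many sets of small variance, no two of which can be revealed by the same call. Fix an integer $k\ge2$ and put

$$M=2^k,\qquad\mathcal X=\{0,2,4,\dots,M-2\}^d,\qquad N=|\mathcal X|=(M/2)^d,\qquad\ell=16dk .$$

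The first lemma combines the greedy construction of codes with the second moment argument of Erdős and Rényi [4].

**Lemma 6.1** There are words $y(X)\in\{0,1\}^\ell$ $(X\in\mathcal X)$ and integers $w_1,\dots,w_\ell\in[0,2M)$ with the following property. For all $X\ne X'$ and every integer $b$, there is a nonempty set $R\subseteq\{t\mid y_t(X)\ne y_t(X')\}$ with $\sum_{t\in R}w_t\equiv b\pmod{2M}$.

**Proof.** By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most $2^\ell e^{-\ell/8}$ words. A greedy choice thus gives at least $e^{\ell/8}\ge N$ words at mutual distance at least $\ell/4=4dk$. Take $N$ of them as the words $y(X)$.

Choose the $w_t$ independently and uniformly from $\{0,\dots,2M-1\}$. Modulo $2M$, the sum over a nonempty $R$ is uniform. The sums over two distinct nonempty sets $R,R'$ are independent: if, say, $t\in R\setminus R'$, condition on all numbers other than $w_t$.

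For fixed $X,X',b$, the number of suitable sets $R$ therefore has mean $\lambda\ge(2^{4dk}-1)/(2M)$ and variance at most $\lambda$. By Chebyshev's inequality it is zero with probability at most $1/\lambda$. There are fewer than $N^2/2$ pairs and $2M$ residues, and $N^2(2M)^2\le2^{4dk}$. The probability that the property fails is thus at most $2^{4dk-1}/(2^{4dk}-1)<1$. □

**Lemma 6.2** There are weights satisfying (12) with $W=34d^2M$ and $|I|\le100d^2k$, and distinct vectors $x(X)\in\{0,1\}^I$ $(X\in\mathcal X)$, such that:

(i) $\Phi(x(X))=0$ for all $X$;

(ii) for all $X\ne X'$ there are $u,u'\in\{0,1\}^I$ with $u+u'=x(X)+x(X')$, $\Phi(u)\ge1$ and $\Phi(u')\ge1$.

**Proof.** Let $k'=\lceil\log_2(dM^2)\rceil\le3dk$. We use three kinds of indices.

(a) For $1\le h\le d$ and $0\le l<k$, there is an index of weight $(2^le_h,0)$. Its value in $x(X)$ is bit $l$ of $X_h$.

(b) For $0\le l<k'$, there is an index of weight $(0,2^l)$. Its value in $x(X)$ is bit $l$ of $\|X\|^2$.

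(c) For $1\le t\le\ell$ and each entry $\gamma$ of the list
$$(0,w_t),\ (0,2M),\ (e_1,0),\ \dots,\ (e_d,0),$$
there are two indices, of weights $\gamma$ and $-\gamma$. Both have value $y_t(X)$ in $x(X)$.

Then $|I|=dk+k'+2(d+2)\ell\le100d^2k$. Since $\ell\le8dM$, we have

$$\sum_i\|\alpha_i\|_1\le dM+2d\ell\le17d^2M,\qquad\sum_i|\beta_i|\le2dM^2+8M\ell\le66dM^2 ,$$

so (12) holds. The contributions of kind (c) cancel in $x(X)$. Its total weight $\sum_ix_i(X)(\alpha_i,\beta_i)$ is therefore $(X,\|X\|^2)$. This proves (i) and shows that the vectors are distinct.

For (ii), choose $h$ with $X_h\ne X'_h$. By symmetry assume $X'_h\ge X_h+2$, and put $b=2X_h+2<2M$. Take $R$ from Lemma 6.1. Then $\sum_{t\in R}w_t=b+2Mr$ for an integer $r$ with $0\le r\le|R|$.

Consider $t\in R$ and an entry $\gamma$ of its list. The vectors $x(X)$ and $x(X')$ differ at both indices belonging to $(t,\gamma)$. Exchanging their values at one of these two indices adds $\gamma$ or $-\gamma$ to the total weight of the first vector, and the opposite to that of the second. We can choose the sign by choosing the index. Make exchanges that add to the first vector

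- $(0,w_t)$ for every $t\in R$,
- $-(0,2M)$ for $r$ values of $t\in R$, and
- $(e_h,0)$ for one $t\in R$.

The resulting vectors $u,u'$ have the same sum as before. Their total weights are $(X+e_h,\|X\|^2+b)$ and $(X'-e_h,\|X'\|^2-b)$. Consequently

$$\Phi(u)=b-2X_h-1=1,\qquad\Phi(u')=2X'_h-1-b=2(X'_h-X_h)-3\ge1 .\qquad\square$$

**Theorem 6.1** Let $0<\epsilon<(544d^2)^{-2}$, $p\ge200d^2\log_2(1/\epsilon)$ and $n\ge2p$. Suppose that a randomized algorithm makes at most $q$ oracle calls and, for every instance with $n$ elements whose feasible subsets all have size $p$, outputs an $\epsilon$-approximate solution with probability at least $2/3$. Then

$$q\ge\frac1{24\,(544d^2)^d}\cdot\frac np\cdot\epsilon^{-d/2}.\tag{16}$$

**Proof.** Let $k$ be the largest integer for which $W=34d^22^k$ satisfies $16W^2\epsilon<1$. The hypotheses give $2\le k\le\frac12\log_2(1/\epsilon)$. Hence $p\ge4|I|$ for the weights of Lemma 6.2. By the maximality of $k$,

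$$N\ge(544d^2)^{-d}\epsilon^{-d/2}.\tag{17}$$

Apply Lemma 5.1 and take $J=\lfloor n/(2p)\rfloor\ge n/(4p)$ disjoint copies of its elements. Translate the costs in copy $r$ by $14rpWe_1$, for $r=1,\dots,J$. Add elements of cost $0$, belonging to no feasible subset, until there are $n$ elements. Call the $JN$ copies of the sets $S(x(X))$ *candidates*. Every candidate has variance $V\le16W^2$.

We claim that any two distinct candidates $G,G'$ admit $p$-subsets $B,B'$ such that, with $\chi$ denoting incidence vectors,

$$\chi_B+\chi_{B'}=\chi_G+\chi_{G'},\qquad var(B)\ge V+1,\qquad var(B')\ge V+1 .\tag{18}$$

If $G$ and $G'$ lie in the same copy, take $S(u)$ and $S(u')$ from Lemma 6.2 (ii). Otherwise exchange one element of $G$ with one element of $G'$. Each resulting set then contains two costs at distance at least $14pW-8W\ge6pW$. Its variance is at least $(6pW)^2/(2p)\ge16W^2+1$. This proves the claim.

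Let $F_0$ consist of the sets $B,B'$ chosen for all pairs. For each candidate $G$ let $F_G=F_0\cup\{G\}$. Since $\epsilon V<1$, the only $\epsilon$-approximate solution for $F_G$ is $G$.

Say that a call $(E',c')$ *exposes* $G$ if $G\subseteq E'$ and $G$ is strictly cheaper than every member of $F_0$ contained in $E'$. No call exposes two candidates $G,G'$. Otherwise the sets $B,B'$ of (18) would lie in $G\cup G'\subseteq E'$, and their total cost would be both equal to and greater than that of $G$ and $G'$.

Fix an oracle for $F_0$. We obtain a valid oracle for $F_G$ by returning $G$ when it is exposed, and giving the answer for $F_0$ otherwise.

Now fix the random choices of the algorithm and run it against the oracle for $F_0$, stopping it if it attempts more than $q$ calls. At most $q$ candidates are exposed. For every other candidate $G$, the run on $F_G$ is identical to this run, and so it is correct for at most one such $G$. Thus the algorithm is correct for at most $q+1$ candidates. Averaging over the random choices gives $q+1\ge\frac23JN$. Since $JN\ge2$, we get $q\ge JN/6$, and (16) follows from (17). □

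The families $F_G$ have at most $(JN)^2$ members. When $1/\epsilon$ is polynomially bounded in $n$, their oracles therefore also have polynomial descriptions and running times, as (A2) and (A3) require. For smaller $\epsilon$ the theorem concerns black-box oracles only.

**Corollary 6.1** Already for $d=1$ and under (A1), solving $P$ exactly with probability at least $2/3$ through the oracle requires $2^{\Omega(n)}$ calls in the worst case.

**Proof.** For large $n$, take $p=\lfloor n/2\rfloor$ and $\epsilon=2^{-p/200}$ in Theorem 6.1. □

## 7. A Minimum Variance Closure Problem

We now show that the exponent $d/2$ persists when $F$ is given explicitly. Consider a directed graph on a vertex set $I$. A vector $x\in\{0,1\}^I$ is *closed* if $x_i\le x_{i'}$ for every arc $(i,i')$. Given the graph and disjoint sets $E_*,E_i^0,E_i^1$ with $|E_i^0|=|E_i^1|$, we call

$$F=\{S(x)\mid x\text{ is closed}\}$$

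a *closure family*, where $S(x)$ is as in (14).

Such a family satisfies (A1). Any cost $\sum_{j\in S(x)}c'_j$ is affine in $x$, and the condition $S(x)\subseteq E'$ either is impossible or fixes some coordinates of $x$. So (3) asks for a closed vector of minimum weight with some coordinates fixed. This reduces to one minimum cut computation (Picard [20]). Hence (A2) and (A3) hold as well.

The Strong Exponential Time Hypothesis (SETH) [7] states that for every $\eta>0$ there is a $u$ such that satisfiability of CNF formulas with $\nu$ variables and at most $u$ literals per clause cannot be decided deterministically in $O(2^{(1-\eta)\nu})$ time.

**Lemma 7.1** Fix positive integers $d,u,b$. Let $\varphi$ be a CNF formula with $\nu$ variables and at most $u$ literals per clause. In polynomial time one can construct a directed graph, weights on its vertices, an integer $W$ satisfying (12), and an integer $\theta$ such that:

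(i) $\varphi$ is satisfiable if and only if some closed $x$ has $\Phi(x)\le\theta$;

(ii) $W^d\le\nu^{O(1)}\,2^{(1+2/b)\nu}$.

**Proof.** Remove repeated clauses, and let $g=\nu^{O(1)}$ be the number of those remaining. After adding fewer than $db$ unused variables, we may assume $\nu=dkb$. Put

$$B=2^b,\qquad D=4B,\qquad\kappa=(B-1)\sum_{i=0}^{k-1}D^i .$$

Divide the variables into blocks $(h,i)$ of size $b$, where $1\le h\le d$ and $0\le i<k$. Identify the truth assignments of a block with the digits $0,\dots,B-1$. Let $H\le gB^u$ be the number of vertices of kind (c) below, and put $\Lambda=H+1$. Define

$$f_i(s)=2\kappa D^is+2D^{2i}s\,\big(s-2(B-1)\big).$$

The graph has three kinds of vertices.

(a) For each block $(h,i)$ and $1\le s\le B-1$, there are vertices $\xi_{his}$ and $\zeta_{his}$. For $s\ge2$ there are arcs from $\xi_{his}$ to $\xi_{h,i,s-1}$ and from $\zeta_{his}$ to $\zeta_{h,i,s-1}$. The vertex $\xi_{his}$ has $\alpha=\Lambda D^ie_h$, and $\zeta_{his}$ has $\alpha=-\Lambda D^ie_h$. Both have $\beta=\Lambda^2(f_i(s)-f_i(s-1))$.

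(b) For each $h$, each ordered pair $i\ne i'$, and all $1\le s,s'\le B-1$, there is a vertex of weight $(0,-4\Lambda^2D^{i+i'})$. It has arcs to $\xi_{his}$ and $\zeta_{hi's'}$.

(c) For each clause, and each assignment of digits to the blocks meeting it that satisfies the clause, there is a vertex of weight $(0,-1)$. If block $(h,i)$ is assigned the digit $s$, this vertex has an arc to $\xi_{his}$ when $s\ge1$, and an arc to $\zeta_{h,i,B-1-s}$ when $s\le B-2$.

In a closed vector, the vertices $\xi_{his}$ of value $1$ are those with $s\le X_{hi}$, for some $X_{hi}\in\{0,\dots,B-1\}$. Define $Y_{hi}$ in the same way from the $\zeta_{his}$. Every choice of $X$ and $Y$ occurs. A vertex of kind (b) or (c) is *available* if all its out-neighbors have value $1$. These vertices have $\alpha=0$, $\beta<0$ and no entering arcs. So, for given $X$ and $Y$, the function $\Phi$ is minimized by giving value $1$ to exactly the available ones.

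Put $Z_{hi}=X_{hi}+Y_{hi}-(B-1)$ and

$$\Pi_h=2\sum_iD^{2i}Z_{hi}^2-\Big(\sum_iD^iZ_{hi}\Big)^2,\qquad C=\kappa^2-2(B-1)^2\sum_iD^{2i}.$$

With $\hat X=\sum_iD^iX_{hi}$ and $\hat Y=\sum_iD^iY_{hi}$, we have

$$\Big(\sum_iD^iZ_{hi}\Big)^2=(\hat X-\hat Y)^2+4\hat X\hat Y-2\kappa(\hat X+\hat Y)+\kappa^2 .$$

Expanding $Z_{hi}^2$ as well, the terms $4D^{2i}X_{hi}Y_{hi}$ cancel, and we obtain

$$\Pi_h+C=\sum_i\big(f_i(X_{hi})+f_i(Y_{hi})\big)-4\sum_{i\ne i'}D^{i+i'}X_{hi}Y_{hi'}-(\hat X-\hat Y)^2 .\tag{19}$$

After multiplication by $\Lambda^2$, the three terms on the right are the contributions to (13), for this $h$, of the $\beta$'s of kind (a), the $\beta$'s of kind (b), and the $\alpha$'s. The least value of $\Phi$ for given $X$ and $Y$ is therefore

$$d\Lambda^2C+\Lambda^2\sum_h\Pi_h-(\text{number of available vertices of kind (c)}).\tag{20}$$

If $Z_{hi}=0$ for all $i$, then $\Pi_h=0$. Otherwise let $i$ be the largest index with $Z_{hi}\ne0$. Then

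$$\Big|\sum_{i'<i}D^{i'}Z_{hi'}\Big|\le\frac{B-1}{D-1}D^i\le\frac14D^i|Z_{hi}| .$$

It follows that $\Pi_h\ge(2-\frac{25}{16})D^{2i}Z_{hi}^2>0$. As $\Pi_h$ is an integer, $\Pi_h\ge1$.

Thus, if $Z\ne0$, the value (20) is at least $d\Lambda^2C+\Lambda^2-H>d\Lambda^2C$. If $Z=0$, the conditions $X_{hi}\ge s$ and $Y_{hi}\ge B-1-s$ together say that $X_{hi}=s$. In that case each clause satisfied by the assignment $X$ has exactly one available vertex, and the other clauses have none. This proves (i) with $\theta=d\Lambda^2C-g$.

It remains to bound the weights. We have $\sum\|\alpha\|_1=2d\Lambda\kappa$ and

$$|f_i(s)-f_i(s-1)|\le2\kappa D^i+4(B-1)D^{2i}.$$

Hence the vertices of kinds (a), (b) and (c) contribute at most $12d\Lambda^2\kappa^2$, $4d\Lambda^2\kappa^2$ and $H\le d\Lambda^2\kappa^2$ to $\sum|\beta|$, respectively. So (12) holds with $W=6d\Lambda\kappa$. Finally, $\kappa^d\le D^{dk}=2^{(1+2/b)\nu}$, which gives (ii). □

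**Theorem 7.1** Fix $d\ge1$, and consider $P$ for explicitly given closure families, which satisfy (A1)–(A3).

(i) Deciding whether $v^*$ is at most a given rational number is NP-complete.

(ii) Assume SETH, and let $0<\delta<1$. No deterministic algorithm finds an $\epsilon$-approximate solution, for all instances and all $\epsilon\in(0,1]$, in time $\epsilon^{-(1-\delta)d/2}$ times a polynomial in the input length.

**Proof.** Apply Lemma 5.1 with $p=4|I|$ to the weights of Lemma 7.1, and take the closure family of the graph. This instance is constructed in polynomial time. By (15), the formula $\varphi$ is satisfiable if and only if $v^*\le V+\theta$. Taking $u=3$ and $b=1$ proves NP-hardness. A closed vector serves as a certificate, so (i) follows.

For (ii), suppose that such an algorithm exists. Choose $b\ge4/\delta$, and run the algorithm with $\epsilon=1/(17W^2)$. By (15), we have $\epsilon v^*<1$, and the variances of feasible subsets differ by integers. The output is therefore optimal, and it decides whether $\varphi$ is satisfiable. By Lemma 7.1 (ii), the time used is at most

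$$\nu^{O(1)}\,2^{(1-\delta)(1+2/b)\nu}\le\nu^{O(1)}\,2^{(1-\delta/2)\nu}=O\big(2^{(1-\delta/4)\nu}\big).$$

This holds for every fixed $u$, contrary to SETH. □

## 8. Conclusion

For fixed $d$, the minimum variance problem can be approximated with $O((n/p)\epsilon^{-d/2})$ minimum-cost computations, whether or not the feasible subsets have equal size. In the range of Theorem 6.1, the dependence on each of $n$, $p$ and $\epsilon$ is optimal for algorithms that use the solver as a black box. For closure families, exact optimization is NP-hard, and the exponent of $1/\epsilon$ is optimal under SETH.

These lower bounds do not apply to every particular family. Spanning trees with scalar costs, for instance, admit an exact polynomial time algorithm [9]. Our results do not decide whether the same is true of perfect matchings.
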